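\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Q{\mathcal{Q}}
\def\e{{\rm e}}
\def\odt{\tfrac12}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Pointwise and Uniform Convergence of\\ Bayesian Prediction on Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter's tree mixture splits every dyadic subinterval of $[0,1)$ with the
same prior probability, however short it is. We ask where its predictive
density converges to the true density. For every true density, it does so
almost surely at almost every point where that density is positive. But
continuity implies neither uniform convergence nor almost sure convergence
at a given point. Among densities bounded away from zero with modulus of
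continuity $O(2^{-c\sqrt{\log_2(1/h)}})$, the worst uniform error is
$2^{-(\sqrt{c^2-1}+o(1))\sqrt{\log_2 n}}$ if $c>1$, and it grows like
$n^{(1-c^2)\log_4(8/5)+o(1)}$ if $0<c<1$. At a given point the threshold
is again $c=1$, with $\log_2\log_2(1/h)$ in place of $\log_2(1/h)$.
\end{abstract}

\section{INTRODUCTION}\label{secInt}

\paradot{Prediction on infinite trees}
The tree mixture of Hutter \cite{Hut05} is a prior on densities with no
tuning parameter. A fair coin decides whether the density is constant on
an interval. If not, the mass is shared at random between the two halves,
and each half is treated in the same way. The predictive density
$p(x|D_n)$ given $n$ observations can be computed exactly and fast. It is
the curve that a user of the model plots, and one would like it to
approach the graph of the true density $q$.

\paradot{What prevents overfitting}
The prior has no depth limit, and deep splits are as likely as shallow
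ones. So the task of suppressing noise falls to the Bayes factor, which is
about $\sqrt m$ against a needless split of a cell with $m$ points. This
protection weakens as cells get smaller. Can real fine structure in $q$
lead the posterior so far down the tree that it goes on to fit noise?

\paradot{Previous work}
Hutter obtains pointwise convergence for trees of fixed finite height and
weak consistency for infinite trees \cite{Hut05,Hut09}. Wong and Ma
\cite{WM10} generalize the model to optional P\'olya trees and prove weak
consistency at bounded densities. Coram and Lalley \cite{CL06} prove
$L^1$ consistency for step function priors in binary regression, and
leave consistency in supremum norm open for those priors.
The closest work is by Castillo and Randrianarisoa \cite{CR22}. For
$\alpha$-H\"older densities bounded away from zero, $\alpha\le1$, they
obtain the posterior rate $(\log^2n/n)^{\alpha/(2\alpha+1)}$ in supremum
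norm. They cut the tree at depth $\log_2(n/\log^2n)$ and let the split
probability decay geometrically with depth. Such a decay is also used for
Bayesian CART in \cite{CR21,RR24}. These devices give up scale invariance
and are designed to exclude the effect in question. We know of no earlier
study of uniform or almost everywhere convergence for the unmodified
infinite model at general densities.

\paradot{Our results}
The answer resembles the one for Fourier series. There is almost sure
convergence almost everywhere on $\{q>0\}$, with no condition on $q$. Yet
there are continuous positive densities for which $p(0|D_n)$ is almost
surely unbounded, and others for which $p(\cdot|D_n)$ has spikes of height
a power of $n$. For densities bounded away from $0$ and $\infty$ we locate
the critical modulus of continuity for both failures, and find the exact
exponent of the worst uniform error on either side of the threshold.

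Here is the heuristic. Oscillations of size $\omega$ justify splitting
until a cell holds about $2^k=\omega^{-2}$ points. Continuing by chance
along one path, down to single points, has probability about
$\prod_{i\le k}2^{-i/2}\approx2^{-k^2/4}$. There are about $n$ places to
try. So it happens somewhere if $k^2/4<\log_2n$, that is, if
$\omega>2^{-\sqrt{\log_2n}}$. The highest spikes then come from three
nearly coincident observations.

\paradot{Contents}
Section~\ref{secMod} recalls the model and states the theorems.
Section~\ref{secPath} bounds the chance of descending a path from both
sides. Sections \ref{secUni}, \ref{secPt} and \ref{secAE} treat uniform,
pointwise and almost everywhere convergence. Section~\ref{secDisc} lists
what remains open.

\section{THE MODEL AND THE RESULTS}\label{secMod}

\paradot{Setup}
Let $x^1,x^2,\dots$ be i.i.d.\ with density $q$ on $[0,1)$, and
$D_n=(x^1,\dots,x^n)$. A node is a binary string $z$ of length (level)
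$\ell(z)$, with cell $\Gamma_z=[0.z,\,0.z+2^{-\ell(z)})$. We write
$y\preceq z$ if $y$ is a prefix of $z$, and $y\prec z$ if it is a proper
one. Let $\bar q_z$ be the mean of $q$ on $\Gamma_z$, let $n_z$ be the
number of observations in $\Gamma_z$, and $\Delta_z=n_{z0}/n_z-\odt$
(zero if $n_z=0$). From now on $\log=\log_2$.

\paradot{Evidence and posterior}
Under the prior each node that is reached is a leaf with probability
$\odt$. Otherwise a uniformly distributed fraction of its mass goes to
the left child and the rest to the right child. The density is constant
on leaves. We use the following facts from \cite{Hut05} and
\cite[Theorem~3]{WM10}. The evidence $p_z$ of the data in $\Gamma_z$,
rescaled to $[0,1)$, is $1$ if $n_z\le1$, and satisfies
\begin{equation}\label{eqEv}
 p_z=\frac12\Big[1+\frac{p_{z0}\,p_{z1}}{w_z}\Big],\qquad
 w_z=(n_z+1)\,2^{-n_z}\binom{n_z}{n_{z0}} .
\end{equation}
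Thus $p_z\ge\odt$. Being a probability density, $p_z$ has expectation $1$
if the $n_z$ points are independent and uniform on $\Gamma_z$. Under the
posterior, nodes that are reached split independently with probability
\[
 g_z=1-\frac1{2p_z}=\frac{p_{z0}\,p_{z1}}{2w_z\,p_z},
\]
and the left fraction is Beta$(n_{z0}+1,n_{z1}+1)$.

\paradot{The predictive density}
On a path from $u$ down to $z$, let $y^+$ be the child of $y$ on the path
and $y^-$ the other child. Put
\[
 R_{u,z}=\prod_{u\preceq y\prec z}g_y,\qquad
 V_{u,z}=\prod_{u\preceq y\prec z}\frac{2(n_{y^+}+1)}{n_y+2},
\]
and omit $u$ if it is the root. So $R_z$ is the posterior probability of
reaching $z$. The predictive density of the rescaled problem in $\Gamma_u$
is
\begin{equation}\label{eqSeries}
 f_u(x)=\sum_{y\succeq u:\;x\in\Gamma_y}R_{u,y}(1-g_y)V_{u,y},
\end{equation}
and at the root this is $p(x|D_n)$. The mean of $f_u$ on $\Gamma_u$ is
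$1$, so $F_u:=\sup_{\Gamma_u}f_u\ge1$. For $u\preceq z$ and
$x\in\Gamma_z$,
\begin{equation}\label{eqDec}
 f_u(x)=\sum_{u\preceq y\prec z}R_{u,y}(1-g_y)V_{u,y}
        +R_{u,z}V_{u,z}f_z(x).
\end{equation}
The product of the $g_y$ telescopes. Since $R_{u,z}\le1$, we get
\begin{equation}\label{eqPath}
 p_uR_{u,z}=p_z\prod_{u\preceq y\prec z}\frac{p_{y^-}}{2w_y},
 \qquad\text{hence}\qquad
 p_u\ge\frac12\prod_{u\preceq y\prec z}\frac1{4w_y}.
\end{equation}

\paradot{Results}
Let $\Q$ be the set of densities bounded away from $0$ and $\infty$. Let
$\omega_l(x)$ be the oscillation of $q$ on the cell of level $l$ that
contains $x$, and $\omega_l=\sup_x\omega_l(x)$. This is at most the usual
modulus of continuity at $2^{-l}$. Put $\gamma=\log_4(8/5)=0.339\dots$

\begin{theorem}[uniform convergence]\label{thUni}
Let $c>0$, $c\ne1$, and
\[
 \eps_n=\begin{cases}
  2^{-\sqrt{(c^2-1)\log n}}&\text{if }c>1,\\
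  n^{(1-c^2)\gamma}&\text{if }c<1.\end{cases}
\]
If $q\in\Q$ and $\omega_l=O(2^{-c\sqrt l})$, then almost surely
$\|p(\cdot|D_n)-q\|_\infty\le\eps_n^{1+o(1)}$. There is a continuous
$q\in\Q$, with modulus of continuity $O(2^{-c\sqrt{\log(1/h)}})$, for
which almost surely $\|p(\cdot|D_n)-q\|_\infty=\eps_n^{1+o(1)}$.
\end{theorem}

A histogram with suitable bin width has error $O(2^{-c\sqrt{\log n}})$ on
this class for every $c>0$, so the loss is due to the model. On H\"older
classes the same proof gives the predictive density the rate of
\cite{CR22}, without truncation or depth penalty.

\begin{theorem}[H\"older densities]\label{thHol}
If $q\in\Q$ and $\omega_l=O(2^{-\alpha l})$ with $0<\alpha\le1$, then
almost surely
$\|p(\cdot|D_n)-q\|_\infty=O\big((\log^2n/n)^{\alpha/(2\alpha+1)}\big)$.
\end{theorem}

\begin{theorem}[convergence at a point]\label{thPt}
If $q\in\Q$ and $\omega_l(x)=O(2^{-c\sqrt{\log l}})$ with $c>1$, then
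$p(x|D_n)\to q(x)$ almost surely. For every $0<c<1$ there is a continuous
$q\in\Q$ with $\omega_l(0)=O(2^{-c\sqrt{\log l}})$ for which
$\limsup_np(0|D_n)=\infty$ almost surely.
\end{theorem}

\begin{theorem}[convergence almost everywhere]\label{thAE}
Let $q$ be any density on $[0,1)$. Almost surely, $p(x|D_n)\to q(x)$ for
Lebesgue almost every $x$ with $q(x)>0$.
\end{theorem}

\section{THE COST OF A PATH}\label{secPath}

\paradot{Notation}
Let $L=\lfloor\log n\rfloor$. The \emph{height} of a node is
$k(y)=L-\ell(y)$. We fix $b$ such that $2/b\le\bar q_y\le b/4$ on all
paths under consideration, and call $y$ \emph{typical} if
\[
 2^{k(y)}/b\le n_y\le b\,2^{k(y)} .
\]
The letters $C$ and $\kappa$ denote large and small positive constants.
They may depend on $q$, $b$ and fixed exponents, but not on $n$ or on the
nodes and their heights.

\paradot{The weight}
The approximation $w\approx\sqrt{2m/\pi}\,\e^{-2m\Delta^2}$ is discussed
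in \cite{Hut05}. We need the following bounds.

\begin{lemma}\label{lemW}
Consider a node with $m$ points, weight $w$ and imbalance $\Delta$.
\begin{itemize}
\item[(a)] $w\le m+1$ and $w\le C\sqrt{m+1}\,\e^{-m\Delta^2}$.
\item[(b)] If the left count is Binomial$(m,\odt)$ and $0<\theta<1$, then
$\E w^{-\theta}\le C(m+1)^{-\theta/2}$.
\item[(c)] Let $m$ be large. Then $w\le\frac18$ implies
$|\Delta|\ge m^{-1/2}$. If the left count is Binomial$(m,a)$, then
$\Prob[w\le\frac18]\ge\kappa(m\ln m)^{-1/2}$, uniformly in $0<a<1$.
\end{itemize}
\end{lemma}

\begin{proof}
The ratio $w/(m+1)$ is the Binomial$(m,\odt)$ probability of the left
count, hence at most $\e^{-2m\Delta^2}$. This proves (a) for
$|\Delta|>\frac14$. For $|\Delta|\le\frac14$ and $m\ge1$, Stirling's
formula gives $w\asymp\sqrt m\,\e^{-mK}$ with
$2\Delta^2\le K\le2\Delta^2+C\Delta^4$. This completes (a) and gives the
first claim of (c). Summing over the possible left counts,
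$\E w^{-\theta}=(m+1)^{-1}\sum w^{1-\theta}$, so (b) follows from (a).

Fix a large constant $A$. There are at least $\kappa\sqrt{m/\ln m}$ left
counts with $A\le2m\Delta^2-\odt\ln m\le A+1$. Each has
$\kappa\le w\le\frac18$, and so has probability at least $\kappa/m$ when
$a=\odt$. This proves (c) for $a=\odt$. For other $a$, the likelihood ratio
of $|\Delta|$ against the fair case is proportional to
$\cosh(m\Delta\ln\frac a{1-a})$. It increases with $|\Delta|$, while $w$
decreases. So the probability of $w\le\frac18$ can only be larger.
\end{proof}

\paradot{Why three points}
Exactly coincident observations can have infinite evidence \cite{Hut09}.
For distinct observations this leaves a trace in the tail of $F_z$.

\begin{lemma}\label{lemF}
Let $1\le\beta<1/\gamma$. For $m$ independent uniform points in
$\Gamma_z$, we have $M_m:=\E[p_zF_z^\beta]\le C(m+1)^C$.
\end{lemma}

\begin{proof}
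For $m\le1$, (\ref{eqSeries}) gives
$F_z\le\sum_{j\ge0}2^{-j-1}(4/3)^j=\frac32$. Two points have evidence
$\frac56$ in their smallest common cell, and each level above it maps $p$
to $\odt+\frac23p$. Hence
\begin{equation}\label{eqPair}
 p_y\le\tfrac32\quad\text{and}\quad g_y\le\tfrac23
 \qquad\text{whenever }n_y=2 .
\end{equation}
By (\ref{eqDec}), $F\le\frac32$ in the smallest common cell, and above it
$F_y\le1+\frac32g_yF_{y^+}\le1+F_{y^+}$. The number of levels for which the
points stay together is geometric, so $M_2<\infty$.

In general, (\ref{eqDec}) and convexity give
\[
 p_zF_z^\beta\le\frac12+\frac{p_{z0}\,p_{z1}}{2w_z}
 \big[(V_{z,z0}F_{z0})^\beta+(V_{z,z1}F_{z1})^\beta\big].
\]
The probability of each left count, divided by $w_z$, is $1/(m+1)$. Also
$\beta<3$. Taking expectations and separating the terms in which one child
has all the points,
\[
 M_m\le B_m+d_mM_m,\qquad
 B_m=\frac12+\frac8{m+1}\sum_{i<m}M_i,\qquad
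 d_m=\frac1{m+1}\Big(\frac{2(m+1)}{m+2}\Big)^{\beta}.
\]
Now $d_3=\frac14(\frac85)^\beta<1$ precisely because $\beta<1/\gamma$. For
$m\ge4$ we have $d_m\le8(m+1)^2/(m+2)^3\le\frac{25}{27}$.

To avoid assuming $M_m<\infty$, let $M_m^{(j)}$ be the same expectation
restricted to the event that no cell $j$ levels below $z$ holds all $m$
points. Then $M_m^{(0)}=0$, and the computation above gives
$M_m^{(j+1)}\le B_m+d_mM_m^{(j)}$. By monotone convergence,
$M_m\le B_m/(1-d_m)\le CB_m$ for $m\ge3$. Since all $M_i\ge1$, the sums
$S_m=\sum_{i\le m}M_i$ satisfy $S_m\le(1+C/(m+1))S_{m-1}$. They therefore
grow polynomially.
\end{proof}

\paradot{Descending is expensive}
We now multiply the costs along a path. A first moment would not see
them, since $\E w^{-1}=1$, so we take a fractional moment. Square roots of
the evidence are a familiar tool in consistency proofs \cite{Wal04}.

Fix $L$ and nodes $u\preceq z$ of heights $k_0\ge k_1\ge1$. The quantities
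$R_{u,z}$ and $F_z$ depend only on the observations in $\Gamma_u$. Let
$A(t)$ be the event that, for some $m$, the first $m$ observations that
fall in $\Gamma_u$ make all nodes from $u$ to $z$ typical and give
$R_{u,z}F_z^\beta\ge t$. This one event covers all $n$ with
$\lfloor\log n\rfloor=L$.

\begin{lemma}\label{lemUp}
Let $0<\theta<1$ and $1\le\beta<1/\gamma$. Suppose that on $\Gamma_u$ the
sampling density is proportional to $1+h$, where $|h|\le C$ and $h$ has
mean $0$ and mean square $\chi$ on $\Gamma_u$. Then for all $t>0$,
\[
 \Prob[A(t)]\le\exp\big(Ck_0+C2^{k_0}\chi\big)\,
 \big(t\,2^{(k_0^2-k_1^2)/4}\big)^{-\theta}.
\]
\end{lemma}

\begin{proof}
Fix $m\le b2^{k_0}$, put $\vartheta=\sqrt\theta$, and first let $h=0$.
Given the counts on the path, the samples in $z$ and in the side nodes
$y^-$ are independent and uniform. Use (\ref{eqPath}) with $p_u\ge\odt$,
Jensen's inequality and Lemma~\ref{lemF}. For typical counts, they bound
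the conditional expectation of $(R_{u,z}F_z^\beta)^\vartheta$ by
$\e^{Ck_0}\prod_{u\preceq y\prec z}w_y^{-\vartheta}$. Integrate out the
counts from the bottom up. By Lemma~\ref{lemW}(b), a typical node of
height $k$ contributes at most $C2^{-\vartheta k/2}$. Since
$\sum_{k_1<k\le k_0}k/2\ge(k_0^2-k_1^2)/4$, Markov's inequality bounds the
probability for this $m$ by
\[
 P_0=\e^{Ck_0}\big(t\,2^{(k_0^2-k_1^2)/4}\big)^{-\vartheta}.
\]
For general $h$ put $r=1/(1-\vartheta)$. The mean of $(1+h)^r$ is at most
$1+C\chi$. By H\"older's inequality the probability is then at most
$(1+C\chi)^{m/r}P_0^\vartheta$. Finally sum over $m$.
\end{proof}

\paradot{Descending is possible}
The next lemma shows that the cost just computed and the exponent in
Lemma~\ref{lemF} are both attained.

\begin{lemma}\label{lemLow}
Let $q\in\Q$, and let $u\prec z$ have heights $k_0>k_1$, with $k_1$ large.
\begin{itemize}
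\item[(a)] Let $W$ be the event that every $y$ with $u\preceq y\prec z$ is
atypical or has $w_y\le\frac18$. Then
\[
 \Prob[W\,|\,n_u]\ge2^{-(k_0^2-k_1^2)/4-Ck_0\log k_0}.
\]
If $W$ holds and these nodes are typical, then $R_{u,z}\ge\frac14$.
\item[(b)] Let $s\succ z$ have height $0$, and let $s'$ lie $j$ levels
below $s$. Let $T_{s'}$ be the event that $n_s=3$ and that $\Gamma_{s'}$ is
the smallest cell containing these three points. Given the counts from $u$
to $z$, with $z$ typical, $T_{s'}$ has probability at least
$\kappa8^{-j}$ and implies
\[
 f_z(x)\ge2^{-Ck_1^2}\,\frac{(8/5)^j}{j+2}\qquad\text{for }x\in\Gamma_{s'}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Reveal the counts from the top down. By Lemma~\ref{lemW}(c), the
requirement at height $k$ has conditional probability at least
$\kappa2^{-k/2}k^{-1/2}$. Multiply these bounds. If $w_y\le\frac18$ then
$p_y\ge2p_{y^+}$ by (\ref{eqEv}). So the node $i$ levels above $z$ has
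evidence at least $2^{i-1}$, and
$R_{u,z}\ge\prod_{i\ge1}(1-2^{-i})>\frac14$.

(b) The count $n_s$ is binomial with many trials and mean of order $1$, so
it equals $3$ with probability at least $\kappa$. Two of the three points
then fall in $\Gamma_{s'0}$ and one in $\Gamma_{s'1}$ with probability at
least $\kappa8^{-j}$.

On $T_{s'}$ we have $w_{s'}=\frac32$, so $p_{s'}\le1$ by (\ref{eqPair}).
For $s\preceq y\prec s'$ we have $w_y=\odt$, $p_{y^-}=1$ and
$p_y=\odt+p_{y^+}$. Hence $V_{s,s'}=(8/5)^j$, and by (\ref{eqPath}),
\[
 R_{s,s'}(1-g_{s'})=\frac1{2p_s}\ge\frac1{j+2}.
\]
Each of the $k_1$ nodes with $z\preceq y\prec s$ has $g_y\ge1/(4n_y+5)$,
because $w_y\le n_y+1$, and $V_{y,y^+}\ge2/(n_y+2)$. As
$n_y\le b2^{k_1}$, this gives $R_{z,s}V_{z,s}\ge2^{-Ck_1^2}$. Now keep only
the term $y=s'$ in the series (\ref{eqSeries}) for $f_z(x)$.
\end{proof}

\paradot{Stopping early is harmless}
It remains to rule out underfitting. The factor $L$ below comes from
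paying for all ancestors of a node, which is also the source of the extra
logarithm in \cite{CR21,CR22}.

\begin{lemma}\label{lemStop}
Let $s\preceq z$, $k(z)\ge0$ and $x\in\Gamma_z$. Suppose all $y\preceq z$
are typical, and put $H_y=2^{\ell(y)}n_y/n$. Then $\kappa\le V_y\le C$ and
$|V_y-H_y|\le C2^{-k(y)}$ for these $y$, and
\[
 |p(x|D_n)-q(x)|\le\max_{s\preceq y\preceq z}|V_y-q(x)|
   +CL2^{-k(s)/2}+CR_z\big(1+f_z(x)\big).
\]
\end{lemma}

\begin{proof}
The first claims follow from $1/(2b)\le H_y\le b$ and
\[
 V_y=2^{\ell(y)}\,\frac{n_y+1}{n+1}\prod_{v\prec y}\frac{n_v+1}{n_v+2},
 \qquad \sum_{v\preceq y}\frac1{n_v}\le2b\,2^{-k(y)} .
\]
By (\ref{eqDec}), $p(x|D_n)$ is $R_zV_z(f_z(x)-1)$ plus a convex
combination of the $V_y$ with $y\preceq z$. It suffices to show that
replacing $V_y$ by $V_s$ for all $y\prec s$ changes this combination by at
most $CL2^{-k(s)/2}$.

The coefficient of such a $V_y$ is at most $1/(2p_y)$, so the nodes with
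$p_y>n$ account for at most $CL/n$. If $p_y\le n$, then (\ref{eqPath}) and
Lemma~\ref{lemW}(a) give $\sum_{y\preceq v\prec s}n_v\Delta_v^2\le CL^2$.
Since $|H_{v^+}-H_v|=2|\Delta_v|H_v$, the Cauchy--Schwarz inequality gives
$|H_y-H_s|\le CL2^{-k(s)/2}$. The same bound follows for $|V_y-V_s|$.
\end{proof}

\section{UNIFORM CONVERGENCE}\label{secUni}

\paradot{Counts}
Let $q\in\Q$. By Bernstein's inequality and the Borel--Cantelli lemma,
almost surely for all large $n$,
\begin{equation}\label{eqCount}
 |n_y-\E n_y|\le C\sqrt{L2^{k(y)}}
 \qquad\text{for all $y$ with }k(y)\ge2\log L .
\end{equation}
These nodes are then typical, and $H_y$ and $V_y$ are within
$C\sqrt L\,2^{-k(y)/2}$ of $\bar q_y$. (Taking $H_y$ at height
$\lceil4c\sqrt L\rceil$ gives the histogram mentioned after
Theorem~\ref{thUni}.) For $L\ge k_2\ge k_1\ge2\log L$,
Lemma~\ref{lemStop} yields
\begin{equation}\label{eqErr}
 \|p(\cdot|D_n)-q\|_\infty\le\omega_{L-k_2}
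 +C\Big(L2^{-k_2/2}+\sqrt L\,2^{-k_1/2}+\max_{k(z)=k_1}R_zF_z\Big).
\end{equation}
We bound the maximum by applying Lemma~\ref{lemUp} to each of the at most
$2^L$ nodes $z$ and its ancestor $u$ of height $k_0$. Here
$R_z\le R_{u,z}$ and $\chi\le C\omega_{L-k_0}^2$.

\paradot{Upper bounds in Theorem~\ref{thUni}}
Let $k_0=\lfloor2c\sqrt L\rfloor$. Since $\sqrt{L-k_0}=\sqrt L-O(1)$, we
have $2^{k_0}\chi=O(1)$.

For $c>1$ take $0<\rho<\sqrt{c^2-1}$ and
$k_1=k_2=\lfloor2\rho\sqrt L\rfloor$. Choose $\delta>0$ and $\theta<1$
with $\theta(c^2-\rho^2-\delta)>1$, and put $\beta=1$,
$t=2^{-\delta L}$. The probability that $A(t)$ occurs for some $z$ is at
most $2^{L-\theta(c^2-\rho^2-\delta)L+o(L)}$, which is summable in $L$. So
(\ref{eqErr}) is almost surely $O(L2^{-\rho\sqrt L})$. Let
$\rho\uparrow\sqrt{c^2-1}$.

For $c<1$ take $k_1=k_2=\lceil2\log L\rceil$ and
$t=2^{(1-c^2+\delta)L}$, with $\delta>0$ and $\theta(1+\delta)>1$. The
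probability is now at most $2^{L-\theta(1+\delta)L+o(L)}$, again summable.
Since $(R_zF_z)^\beta\le R_zF_z^\beta$, (\ref{eqErr}) is almost surely
$O(n^{(1-c^2+\delta)/\beta})$. Let $\delta\downarrow0$ and
$\beta\uparrow1/\gamma$. \qed

\paradot{Proof of Theorem~\ref{thHol}}
Let $k_0$ and $k_2$ be the largest integers $k$ for which
$2^{k-2\alpha(L-k)}$ is at most $L$ and at most $L^2$, respectively. Then
$k_0\sim2\alpha L/(2\alpha+1)$ and $2^{k_0}\chi\le CL$. Take $k_1=k_0-J$
for a fixed integer $J$, and $\beta=1$, $\theta=\odt$, $t=2^{-L}$. For
large $L$, the probability that some $A(t)$ occurs is at most
$2^{CL-Jk_0/8}$, with $C$ independent of $J$. This is summable if $J$ is
large. All terms of (\ref{eqErr}) are then
$O((L^2/n)^{\alpha/(2\alpha+1)})$. \qed

\paradot{A density that forces splits}
For the lower bounds we use the Weierstrass-type function
\[
 q(x)=1+\sum_{j=0,2,4,\dots}a_j\sin(2\pi2^jx),\qquad
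 a_j=(j+2)^{-2}\,2^{-c\sqrt j}.
\]
It is a continuous density with $\odt\le q\le\frac32$. The ratio
$a_{l-i}/a_l$ tends to $1$ for fixed $i$, and is at most
$(1+i)^22^{c\sqrt i}$. So the oscillation of $q$ on any interval of length
$2^{-l}$ is at most
\[
 2\sum_{j\ge l}a_j+2\pi\sum_{j<l}a_j2^{j-l}=O(2^{-c\sqrt l}).
\]
Let $u$ have even level $l$, and consider $\bar q_{u0}-\bar q_{u1}$. The
terms $j>l$ contribute nothing, and the term $j=l$ contributes $4a_l/\pi$.
The terms $j<l$ contribute in absolute value at most
$\pi\sum_{j<l,\,j\text{ even}}a_j2^{j-l}=(\pi/3+o(1))a_l$. As
$4/\pi-\pi/3>\frac15$, we get $\bar q_{u0}-\bar q_{u1}\ge a_l/5$ for large
$l$.

Let $k_0$ be the least integer such that $L-k_0$ is even and
$2^{k_0}a_L^2\ge L^3$. Then $k_0=2c\sqrt L+O(\log L)$. On the event
(\ref{eqCount}), every $u$ of height $k_0$ has
$\Delta_u\ge a_L/30-Ca_L/L$, and so $n_u\Delta_u^2\ge\kappa L^3$. Apply
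(\ref{eqPath}) to a path ending at a child of $u$. With
Lemma~\ref{lemW}(a), it shows that every $y\preceq u$ has
$p_y\ge\exp(\kappa L^3-CL^2)$. Therefore, almost surely for large $n$,
\begin{equation}\label{eqForce}
 R_u\ge\odt\qquad\text{for all $u$ of height }k_0 .
\end{equation}
There are $2^{L-o(L)}$ such nodes, and given their counts their samples
are independent. So an event in $\Gamma_u$ whose conditional probability is
at least $2^{-(1-\delta)L-o(L)}$, with $\delta>0$, fails for all $u$ with
probability at most $\exp(-2^{\delta L-o(L)})$. This is summable in $n$.
Almost surely, such an event occurs for some $u$ at every large $n$.

\paradot{Lower bound for $c>1$}
Take $\sqrt{c^2-1}<\rho<c$ and $k_1=\lceil2\rho\sqrt L\rceil$, and choose
below each $u$ a node $z$ of height $k_1$. The event $W$ of
Lemma~\ref{lemLow} has probability at least $2^{-(c^2-\rho^2)L-o(L)}$, so
it occurs for some $u$. There $R_z\ge\frac18$, by (\ref{eqCount}) and
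(\ref{eqForce}). Let $y$ be the parent of $z$. By (\ref{eqDec}), the means
of $p(\cdot|D_n)$ on $\Gamma_{y0}$ and $\Gamma_{y1}$ differ by
\[
 R_zV_y\,\frac{2|n_{y0}-n_{y1}|}{n_y+2}\ge\kappa2^{-k_1/2},
\]
where we used $w_y\le\frac18$ and Lemma~\ref{lemW}(c). The means of $q$
differ only by $O(2^{-c\sqrt L})$. So the uniform error is at least
$\kappa2^{-\rho\sqrt L}$. Let $\rho\downarrow\sqrt{c^2-1}$.

\paradot{Lower bound for $c<1$}
Take $k_1=\lceil2\log L\rceil$ and $j=\lfloor(1-c^2-\delta)L/2\rfloor$
with small $\delta>0$. Below each $u$ choose nodes $z\prec s$ of heights
$k_1$ and $0$. Consider the event that $W$ holds and that either $z$ is
atypical or one of the $2^j$ disjoint events $T_{s'}$ holds. By
Lemma~\ref{lemLow} its conditional probability is at least
$2^{-c^2L-o(L)}4^{-j}\ge2^{-(1-\delta)L-o(L)}$. So it occurs for some $u$,
and by (\ref{eqCount}) the path to $z$ is typical. For $x\in\Gamma_{s'}$,
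\[
 p(x|D_n)\ge R_zV_zf_z(x)\ge2^{-o(L)}(8/5)^j=n^{(1-c^2-\delta)\gamma-o(1)} .
\]
Letting $\delta\downarrow0$ completes the proof of Theorem~\ref{thUni}.
\qed

\section{CONVERGENCE AT A POINT}\label{secPt}

\paradot{Counts along one path}
At a fixed point there is roughly one fresh attempt at descending for each
doubling of $n$. So $L$ takes over the role of $2^L$, and we need counts at
heights below those in (\ref{eqCount}).

\begin{lemma}\label{lemPt}
Let $q$ be any density, and suppose that $\bar q_y\to q(x)\in(0,\infty)$
along the path to $x$. Let $k_1=k_1(L)\le L/2$ satisfy
$\sum_L\exp(-\kappa2^{k_1/3})<\infty$ for every $\kappa>0$, and let $z$ be
the node of height $k_1$ on this path. Then almost surely all $y\preceq z$
are typical for large $n$, and
\[
 |p(x|D_n)-q(x)|\le o(1)+CR_z\big(1+f_z(x)\big).
\]
\end{lemma}

\begin{proof}
The means along the path are positive and have a positive limit, so a
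suitable $b$ exists. For the node $y$ of height $k$, the maximal form of
Bernstein's inequality gives
\[
 \Prob\Big[\max_{n<2^{L+1}}|n_y-\E n_y|>2^{2k/3}\Big]
 \le2\exp(-\kappa2^{k/3}).
\]
This is summable over $k\ge k_1$ and $L$, and $k_1\to\infty$. So
eventually all $y\preceq z$ are typical, with
$|V_y-\bar q_y|\le C2^{-k_1/3}$. Apply Lemma~\ref{lemStop} with
$k(s)=\lceil L/2\rceil$.
\end{proof}

\paradot{Convergence in Theorem~\ref{thPt}}
Take $0<\rho<\sqrt{c^2-1}$, and let $u$ and $z$ be the nodes on the path to
$x$ of heights $k_0=\lfloor2c\sqrt{\log L}\rfloor$ and
$k_1=\lfloor2\rho\sqrt{\log L}\rfloor$. Then $2^{k_0}\chi=O(1)$.
Lemma~\ref{lemUp} with $\beta=1$ gives
$\Prob[A(L^{-\delta})]\le L^{-\theta(c^2-\rho^2-\delta)+o(1)}$. This is
summable for small $\delta>0$ and $\theta$ near $1$. By Lemma~\ref{lemPt}
the path is eventually typical. So $R_zF_z\to0$, and
$p(x|D_n)\to q(x)$ almost surely. \qed

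\paradot{Divergence in Theorem~\ref{thPt}}
Let $0<c<1$, $q(0)=1$, and for $j\ge1$
\[
 q(x)=1+a_j\sin(2\pi2^jx)\quad\text{on }[2^{-j},2^{1-j}),\qquad
 a_j=\odt\,2^{-c\sqrt{\log j}} .
\]
This is a continuous density in $\Q$ with $\omega_l(0)=2a_{l+1}$. Choose
$c<c'<1$ and $\delta>0$ with $(1+\delta)(c'^2+3\delta)<1$. We consider
only $n=2^L$. Let $u,z,s,s'$ be the nodes on the path to $0$ of heights
\[
 k_0=\lceil2c'\sqrt{\log L}\rceil,\qquad k_1=\lceil6\log\log L\rceil,
 \qquad 0,\qquad -j,\quad\text{where }j=\lfloor\delta\log L\rfloor .
\]

First we show that $u$ is reached. Let $y\prec u$ have height $k$. The cell
$\Gamma_{y1}$ carries one period of a sine wave, so its left half has
conditional probability at least $\odt+a_L/\pi$. By Chernoff bounds,
\[
 n_y\le2^{k+1},\qquad n_{y1}\ge2^{k-2},\qquad\Delta_{y1}\ge a_L/4,
\]
except with probability $C\exp(-\kappa2^ka_L^2)$. We have
$2^ka_L^2\ge\frac142^{(1-c/c')k}$, so these probabilities are summable over
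$k>k_0$ and $L$. Apply (\ref{eqPath}) to the path from $y$ to $y10$. With
Lemma~\ref{lemW}(a) it gives
$p_y\ge\kappa2^{-k}\exp(2^ka_L^2/64)\ge2^k$ for large $L$. Hence almost
surely $R_u\ge\odt$ for all large $L$.

Now restrict to $L=L_i:=\lceil i^{1+\delta}\rceil$. Let $G_i$ be the event
that $W$ holds and that either $z$ is atypical or $T_{s'}$ holds, with all
counts computed from the observations whose indices lie in
$(2^{L_{i-1}},2^{L_i}]$. The $G_i$ are independent. By Lemma~\ref{lemLow},
$\Prob[G_i]\ge L_i^{-c'^2-3\delta-o(1)}$, which is not summable. So almost
surely infinitely many $G_i$ occur.

The earlier observations meet $\Gamma_u$ with probability at most
$2^{L_{i-1}-L_i+k_0}$, which is summable. So eventually these counts agree
with those of the full sample, and by Lemma~\ref{lemPt} the path to $z$ is
typical. For infinitely many $i$ we therefore have
\[
 p(0|D_{2^{L_i}})\ge R_zV_zf_z(0)
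 \ge\kappa\,2^{-Ck_1^2}\,\frac{(8/5)^j}{j+2}.
\]
The right side tends to infinity because $k_1^2=o(j)$. \qed

\section{CONVERGENCE ALMOST EVERYWHERE}\label{secAE}

\paradot{Motivation}
The last example oscillates near $0$ at every scale. A density cannot do
this on a set of positive measure, because the squared increments of a
bounded martingale are summable. This will prove Theorem~\ref{thAE}. To
treat unbounded densities we use the Calder\'on--Zygmund decomposition and
a dyadic form of the Marcinkiewicz integral, both classical \cite{Ste70}.

\paradot{Decomposition}
Fix an integer $\lambda\ge2$. Call a cell \emph{heavy} if it is a maximal
cell on which the mean of $q$ exceeds $\lambda$. This mean is then at most
$2\lambda$. Replace $q$ by its mean on each heavy cell, and let
$\tilde q_l$ be the result averaged over the cells of level $l$. Then
$(\tilde q_l)$ is a martingale bounded by $2\lambda$. For $x$ in a cell
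$\Gamma_u$ of level $l$, and $k\ge1$, put
\[
 \chi_{l,k}(x)=\frac1{|\Gamma_u|}\int_{\Gamma_u}(\tilde q_{l+k^2}-\tilde q_l)^2,
 \qquad
 \mu_l(x)=\sum_{I\subseteq\Gamma_u\text{ heavy}}\frac{|I|^2}{|\Gamma_u|^2}.
\]
Orthogonality of the increments gives
$\int\sum_l\chi_{l,k}\le4\lambda^2k^2$. Also
$\int\sum_l\mu_l\le2\sum_I|I|\le2$. So for almost every $x$,
\begin{equation}\label{eqSum}
 \sum_l\mu_l(x)+\sum_{k,l}2^{-k}\chi_{l,k}(x)<\infty .
\end{equation}
Fix an $x$ that lies in no heavy cell, satisfies (\ref{eqSum}), and has
$\bar q_y\to q(x)\in(0,\infty)$ along its path. Almost every $x$ with
$q(x)>0$ qualifies for some $\lambda$. By Fubini's theorem it suffices to
prove almost sure convergence at this $x$. Constants may now depend on $x$
and $\lambda$.

\paradot{Most scales are flat}
Call the pair $(L,k)$ \emph{flat} if $\chi_{L-k,k}(x)\le2^{-k}$ and
$\mu_{L-k}(x)\le2^{-10k}$. By (\ref{eqSum}), for each $k$ at most
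$C2^{10k}$ values of $L\ge k$ fail this. Let $k_0(L)$ be the largest
$k\in[1,L/2]$ for which $(L,k)$ is flat, or $0$ if there is none. If
$k_0(L)=k$, then $L<2k+2$ or $(L,k+1)$ is not flat. Hence
\begin{equation}\label{eqFew}
 \#\{L:k_0(L)=k\}\le C2^{10k}.
\end{equation}
In particular $k_0\to\infty$, and $k_1=\lfloor k_0/2\rfloor$ satisfies the
hypothesis of Lemma~\ref{lemPt}. Let $u$ and $z$ be the nodes of heights
$k_0$ and $k_1$ on the path to $x$. It remains to show that almost surely
\[
 Y:=R_{u,z}\big(1+f_z(x)\big)\to0 .
\]

\paradot{Removing the fine structure}
Fix a large $L$ and write $k=k_0$, $l=L-k$. Divide $\Gamma_u$ into
\emph{parts}: its heavy cells of level at most $l+k^2$, and the cells of
level $l+k^2$ outside these. On each part, $\tilde q_{l+k^2}$ equals the
mean of $q$. Move every observation in $\Gamma_u$ to an independent uniform
position in its part. The moved points are i.i.d.\ with density
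proportional to $\tilde q_{l+k^2}$ on $\Gamma_u$, and the counts from $u$
to $z$ are unchanged.

Say that a \emph{clash} occurs if, among the first $\lfloor b2^k\rfloor$
observations in $\Gamma_u$, one lies in the part of $x$, or three lie in
one part, or two parts hold two each. The sum $\sigma\le1$ of the squared
conditional probabilities of the parts is at most
$C(\mu_l(x)+2^{-k^2})$. By flatness, a clash has probability at most
\[
 C\big(2^{k-k^2}+2^{3k}\sigma^{3/2}+2^{4k}\sigma^2\big)
 \le C\big(2^{4k-k^2}+2^{-k}\mu_{L-k}(x)\big).
\]
With $k=k_0(L)$, the first term is summable over $L$ by (\ref{eqFew}). The
sum of the second is at most $\sum_k2^{-k}\sum_l\mu_l(x)<\infty$. So almost
surely there is no clash for large $L$.

Suppose that $u$ is typical and there is no clash. Then all parts have
evidence $1$, except possibly one that holds two points. Its evidence lies
in $[\odt,\frac32]$ before and after the move, by (\ref{eqPair}). By
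(\ref{eqEv}), the evidence of a node that is a union of parts changes by a
factor of at most $3$ if it contains this part, and otherwise does not
change. All weights and counts on the infinite path from $u$ to $x$ are
unchanged, since the part of $x$ is empty. By (\ref{eqSeries}) and
(\ref{eqPath}),
\[
 p_uY=p_z\prod_{u\preceq v\prec z}\frac{p_{v^-}}{2w_v}
 +\frac12\sum_{y\succeq z:\;x\in\Gamma_y}V_{z,y}
   \prod_{u\preceq v\prec y}\frac{p_{v^-}}{2w_v}.
\]
The evidences in each term belong to disjoint cells, so at most one of them
changes. Thus the move changes $p_uY$ and $p_u$ by factors of at most $3$,
and $Y$ by a factor of at most $9$.

\paradot{Proof of Theorem~\ref{thAE}}
Apply Lemma~\ref{lemUp} to the moved points, with $\beta=1$, $\theta=\odt$
and $t=2^{-k_0}$. Their density is bounded, and flatness gives
$2^{k_0}\chi\le C$. Hence $\Prob[A(t)]\le2^{Ck_0-3k_0^2/32}$, which is
summable over $L$ by (\ref{eqFew}). By Lemma~\ref{lemPt} the path to $z$ is
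eventually typical. So almost surely, for large $n$, the moved points have
$Y\le2R_{u,z}F_z\le2\cdot2^{-k_0}$, and the original points have
$Y\le18\cdot2^{-k_0}\to0$. Lemma~\ref{lemPt} now gives
$p(x|D_n)\to q(x)$. \qed

\section{DISCUSSION}\label{secDisc}

The Bayes factor alone protects the infinite tree mixture at almost every
point of positive density, and uniformly for positive H\"older densities.
It does not protect it for all continuous densities. The two constants in
Theorem~\ref{thUni} have separate origins. The threshold $c=1$ comes from
adding up the costs $2^{-k/2}$ along a path. The exponent $\log_4(8/5)$
comes from triples: keeping three points together for one more level has
probability $\frac14$ and raises the prediction by a factor $\frac85$.

Several cases remain open. We have not decided convergence at $c=1$ in
Theorems \ref{thUni} and \ref{thPt}, nor on the set $\{q=0\}$ in
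Theorem~\ref{thAE}. Our statements concern the predictive density, not
individual draws from the posterior. They are asymptotic, and we have not
tried to make the spikes visible at moderate $n$. For split probabilities
near $\odt$ we expect the same thresholds, since the prior changes the cost
of a path only by a factor $2^{O(k_0)}$, but the height of the spikes would
have to be computed afresh.

\end{document}
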